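\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=1pt,topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cN}{\overline{N}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\Poly}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
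\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXPTIME}}
\newcommand{\NSPACE}{\mathsf{NSPACE}}
\newcommand{\DTIME}{\mathsf{DTIME}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Exact}{\mathrm{Exact}}

\title{\textbf{Who Sees More Than Whom:\\ Approximate Verification of Network Rationalizability under Point Conjectures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Network rationalizability, studied by FayazBakhsh and Fazli, predicts play in a finite game when each player observes the mixed strategies of her out-neighbors in a directed network. For every fixed network, we determine the complexity of verifying these predictions approximately under point conjectures. The task is to distinguish a predicted profile from one that is not predicted even when players tolerate regret $\eps$. With $\eps$ part of the input, it is in $\Poly$ or $\NP$-complete if the players' closed neighborhoods are nested. It is $\EXP$-complete if some player's closed neighborhood is incomparable with those of two others, and $\PSPACE$-complete in the remaining case.

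On the networks of the $\EXP$-complete kind, with $m$ actions per player, payoffs in $[-1,1]$ and any sufficiently small constant $\eps$, the deterministic time complexity is $m^{\Theta(\log m)}$ up to factors polynomial in the input length. The lower bound is unconditional and matches the Lipton--Markakis--Mehta sampling method. The same bound holds for belief conjectures on the directed three-cycle.

On the empty network we also settle exact verification, which is the problem of recognizing Bernheim's point-rationalizable profiles. It is $\PSPACE$-complete for two players, even in symmetric zero-sum games, which answers a question of FayazBakhsh and Fazli. For any fixed number of players above two it is $\EXP$-complete. Elimination can last $2^m/\poly(m)$ rounds in an $m\times m$ game, matching their upper bound up to a polynomial factor.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} point-rationalizability, observation networks, quasi-polynomial time, alternation, unconditional lower bounds.

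\noindent\textbf{JEL Classification:} C63, C72, D83, D85.

\section{Introduction}

A solution concept raises two computational questions: how to find a prediction, and how to check that a given profile is one. For Nash equilibrium the second question is easy, because a profile is judged against itself. For concepts in the tradition of rationalizability \cite{bernheim,pearce}, a profile is justified by conjectures that need justifications of their own. This paper measures the cost of checking that regress when players observe some of their opponents.

We work in the model of FayazBakhsh and Fazli \cite{ff}. A directed network $G$ specifies whose mixed strategies each player $i$ observes, and her closed neighborhood $\cN_i$ consists of those players and herself. Under point conjectures, the predicted set $\Rat(\Gamma,G)$ of a game $\Gamma$ is the largest set of profiles in which every player can justify her strategy by a single member of the set that matches what she sees. They place verification in $\ER$ on transitive tournaments and show that elimination need not terminate on the three-cycle. On the two-player empty network they give an exponential algorithm and ask whether a polynomial one exists. Their hardness results concern search, and they prove none for verification.

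We classify all fixed networks. The classification is for approximate verification, in which a profile must be accepted if it is predicted and rejected if it is not predicted even with regret $\eps$ allowed. Its lower bounds therefore hold for exact verification too, and they do not rest on high numerical precision. The decisive parameter is the \emph{incomparability degree}
\begin{equation}\label{eq:degree}
 d(G)=\max_{j}\ \bigl|\{i:\ \cN_i\not\subseteq\cN_j\ \text{and}\ \cN_j\not\subseteq\cN_i\}\bigr|.
\end{equation}
Throughout, the network and its number $n$ of players are fixed. Payoffs lie in $[-1,1]$, $m$ is the largest number of actions, and $M$ is the input length. Conjectures are point conjectures unless stated otherwise.

\begin{enumerate}[label=(\arabic*)]
 \item \textbf{Small witness sets require nested neighborhoods.} If $d(G)=0$, every prediction lies in a self-sustaining set of at most $2^n$ profiles. Approximate verification is then in $\Poly$ or $\NP$-complete, and exact verification is in $\Poly$ or $\ER$-complete (Theorem~\ref{thm:nested}). On every other network, $2^{\Omega(m)}$ profiles can be necessary (Theorem~\ref{thm:main}).
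 \item \textbf{Incomparable players simulate machines.} Approximate verification is $\PSPACE$-complete if $d(G)=1$ and $\EXP$-complete if $d(G)\ge2$, even for pure profiles and inverse-polynomial $\eps$ (Theorem~\ref{thm:main}).
 \item \textbf{Sampling is unconditionally optimal.} For constant $\eps$, sampling gives an algorithm with running time $m^{O(\log m)}\poly(M)$ on every network. If $d(G)\ge2$ and $\eps\le2^{-15}$, then for some $c>0$ no deterministic algorithm runs in time $m^{c\log m}\poly(M)$ (Theorem~\ref{thm:main}). The same holds for belief conjectures on the three-cycle (Theorem~\ref{thm:belief}).
 \item \textbf{The empty network is already hard.} Exact verification is $\PSPACE$-complete in symmetric two-player zero-sum games. For $n\ge3$ it takes time $2^{\Theta(m)}$, up to $\poly(M)$ factors (Theorem~\ref{thm:empty}). The bound of $2(2^m-1)$ elimination rounds for two players in \cite{ff} is tight up to a polynomial factor (Theorem~\ref{thm:rounds}).
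\end{enumerate}
Table~\ref{tab:summary} collects the classification. The main device behind (3) stores a symmetric binary matrix $X$ of order $k$ as the uniform distribution on the pairs $(g,Xg)$. This packs $\Theta(k^2)$ bits into a mixed strategy on $2^{O(k)}$ actions. One sample from each of two such strategies tests whether the second matrix is the correct update of the first, and errors do not accumulate along a chain of conjectures.

\begin{table}[t]
\centering
\caption{Verification under point conjectures on a fixed network. An entry marked (c) is a completeness result. On the empty network the two hardness entries are also completeness results.}
\label{tab:summary}
\vspace{2pt}
\small
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}X l l l}
\toprule
\textbf{Network} & \textbf{$\eps$ in the input} & \textbf{Fixed $\eps\le2^{-15}$} & \textbf{Exact}\\
\midrule
$d(G)=0$, nobody misses two players & $\Poly$ & $\Poly$ & $\Poly$\\
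\addlinespace[2pt]
$d(G)=0$, somebody misses two players & $\NP$ (c) & in $\NP$ & $\ER$ (c)\\
\addlinespace[2pt]
$d(G)=1$ & $\PSPACE$ (c) & $\NSPACE(\log^2M)$ (c) & $\PSPACE$-hard\\
\addlinespace[2pt]
$d(G)\ge2$ & $\EXP$ (c) & $\DTIME(2^{O(\log^2M)})$ (c) & $\EXP$-hard\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Related literature.}
\emph{Rationalizability and networks.} Point-rationalizability is due to Bernheim \cite{bernheim}. The model of \cite{ff} descends from rationalizable conjectural equilibrium \cite{rw} and is close to the peer-confirming equilibrium of Lipnowski and Sadler \cite{ls}. Our Lemma~\ref{lem:layers} extends the recursion for tournaments in \cite[Theorem~5.1]{ff}.

\emph{Complexity of elimination.} Pauly \cite{pauly} shows that two-player elimination of never-best responses to \emph{pure} strategies is $\mathsf{NL}$-complete, by relating it to reachability of a cycle. Our space bounds apply that idea to much larger graphs. Echenique and Friedenberg \cite{ef} show that iterated dominance takes at most one extra round when it is run on mixed strategies. Theorem~\ref{thm:rounds} shows that point conjectures behave very differently. The simulation of alternation by nested knowledge is familiar from epistemic logic \cite{hm}.

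\emph{Quasi-polynomial bounds.} The sampling method is due to Alth\"ofer \cite{althofer} and to Lipton, Markakis and Mehta \cite{lmm}. Nearly matching lower bounds for free games and approximate Nash equilibria \cite{aim,bkw,rubinstein} assume the Exponential Time Hypothesis or an analogue for $\mathsf{PPAD}$. Golowich \cite{golowich} also obtains the dependence on $\eps$, again conditionally. Unconditional bounds for Nash equilibrium are known against restricted classes of algorithms \cite{dp,km}. Our bound concerns a different problem and implies nothing about Nash equilibrium, but it needs no hypothesis and covers all deterministic algorithms.

\emph{Borrowed tools.} Actions that force an opponent to spread her probability go back to \cite{althofer} and are standard in this literature. Our matrix test is in the style of Freivalds \cite{freivalds}. The hardness proofs for nested networks adapt those for three-player minmax values \cite{borgs,hansen}.

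\section{Model}\label{sec:model}

\subsection{Witnesses and self-sustaining sets}

A game $\Gamma$ has players $N=\{1,\dots,n\}$, finite action sets $A_i$, and rational payoffs $u_i$ in $[-1,1]$, listed explicitly. We assume $m=\max_i|A_i|\ge2$. Payoffs extend multilinearly to $\Sigma=\prod_i\Delta(A_i)$. The \emph{regret} of $i$ at $\sigma$ is
\[
 \reg_i(\sigma)=\max_{a_i\in A_i}u_i(a_i,\sigma_{-i})-u_i(\sigma).
\]
In the network $G$, the set $\cN_i$ consists of $i$ and her out-neighbors. She \emph{misses} the players outside it.

\begin{definition}[Predicted sets]\label{def:rat}
Let $\eps\ge0$. A profile $\sigma'$ is an \emph{$i$-witness} for $\sigma$ if it agrees with $\sigma$ on $\cN_i$ and $\reg_i(\sigma')\le\eps$. A set $\cS\subseteq\Sigma$ is \emph{$\eps$-self-sustaining} if each of its profiles has an $i$-witness in $\cS$ for every $i$. The union of all such sets is $\Rat^\eps(\Gamma,G)$.
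\end{definition}

For $\eps=0$ this is the set $\Rat(\Gamma,G)$ of \cite{ff}, and we say \emph{self-sustaining}. Observe that an $i$-witness is an $i$-witness for itself. Under \emph{belief conjectures}, the witness is replaced by a finitely supported distribution $\mu$ on the profiles of $\cS$ that agree with $\sigma$ on $\cN_i$, such that $\mathbb{E}_{\sigma'\sim\mu}[u_i(a_i,\sigma'_{-i})-u_i(\sigma')]\le\eps$ for all $a_i$.

\subsection{Verification problems}

Given $\Gamma$ and a rational profile $\sigma$, the problem $\Exact(G)$ asks whether $\sigma\in\Rat(\Gamma,G)$. The problem $\Gap(G)$ also receives a rational $\eps\in(0,1]$ in binary. Its answer must be yes if $\sigma\in\Rat(\Gamma,G)$ and no if $\sigma\notin\Rat^\eps(\Gamma,G)$. When $\eps$ is a fixed constant we write $\Gap_\eps(G)$.

A gap problem belongs to a complexity class if some language in the class separates its yes-instances from its no-instances. Our reductions always produce one of these two kinds of instance, so hardness passes to $\Exact(G)$. The reductions in Sections~\ref{sec:hard}--\ref{sec:belief} run in logarithmic space. Since adding a constant to all payoffs changes nothing, we sometimes use payoffs in $[0,2]$.

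\begin{example}[Incomparability degrees]
Complete networks and transitive tournaments have $d(G)=0$. The empty network has $d(G)=n-1$, and the directed three-cycle has $d(G)=2$. Deleting both links between one pair of players in a complete network gives $d(G)=1$. The path $1\to2\to3$ has closed neighborhoods $\{1,2\}$, $\{2,3\}$ and $\{3\}$, so $d(G)=2$. This acyclic network is one link short of a transitive tournament, and that link makes the difference between $\NP$-completeness and $\EXP$-completeness.
\end{example}

\section{Algorithms}\label{sec:upper}

The first step is to discretize. Each strategy must be rounded in the same way in every profile, since otherwise agreement on neighborhoods would be lost.

\begin{lemma}[Rounding]\label{lem:round}
Let $(\Gamma,\sigma,\eps)$ be an instance and let $L\ge8n^2\eps^{-2}\ln(4nm^n)$ be an integer. Let $\Omega_p$ consist of $\sigma_p$ and all strategies of $p$ whose probabilities are multiples of $1/L$, and put $\Omega=\prod_p\Omega_p$. If $\sigma$ lies in a self-sustaining set, it lies in an $\eps$-self-sustaining subset of $\Omega$. This holds for both kinds of conjecture.
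\end{lemma}

\begin{proof}
Given $\tau\in\Delta(A_p)$, let $\hat\tau$ be the empirical distribution of $L$ independent samples from $\tau$. By Hoeffding's inequality, for each $i$ and each pure $a_{-p}$ the bound
\[
 |u_i(\hat\tau,a_{-p})-u_i(\tau,a_{-p})|\le\eps/(2n)
\]
fails with probability at most $2\exp(-L\eps^2/(8n^2))\le1/(2nm^n)$. So we can fix $\rho_p(\tau)\in\Omega_p$ satisfying all these bounds, and we take $\rho_p(\sigma_p)=\sigma_p$.

Apply the maps $\rho_p$ coordinatewise to a self-sustaining set and to its conjectures. Agreement on neighborhoods is preserved. Replacing one coordinate at a time shows that every payoff, including that of a pure deviation, changes by at most $\eps/2$. The image is therefore $\eps$-self-sustaining.
\end{proof}

We take $L=O(\eps^{-2}\log m)$. Since $|\Omega_p|\le1+\min\{m^L,(L+1)^m\}$,
\begin{equation}\label{eq:size}
 \log|\Omega|\le\poly(M)\quad\text{always},\qquad\log|\Omega|=O(\log^2m)\quad\text{for fixed }\eps.
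\end{equation}

Next, fix $\eps\ge0$ and any $\Omega\subseteq\Sigma$. For $I\subseteq N$, call a set \emph{$I$-closed} if it contains an $i$-witness for each of its profiles and each $i\in I$. Let $Z_I$ be the largest $I$-closed subset of $\Omega$.

\begin{lemma}[Layers]\label{lem:layers}
If $\cN_j\subseteq\cN_i$ for all $j\in J$ and $i\in I$, then $Z_{I\cup J}$ is the largest $J$-closed subset of $Z_I$.
\end{lemma}

\begin{proof}
Clearly $Z_{I\cup J}$ is a $J$-closed subset of $Z_I$. Let $\cS$ be another, and put $V=\bigcup_{j\in J}\cN_j$. Let $\cS^+$ be the set of $\omega\in Z_I$ that agree on $V$ with some $\sigma\in\cS$. For $i\in I$, an $i$-witness for $\omega$ in $Z_I$ agrees with $\omega$ on $V$, so it lies in $\cS^+$. For $j\in J$, a $j$-witness for $\sigma$ is one for $\omega$. Hence $\cS\subseteq\cS^+\subseteq Z_{I\cup J}$.
\end{proof}

\begin{proposition}[Upper bounds]\label{prop:upper}
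\leavevmode
\begin{enumerate}[label=(\roman*)]
 \item For every $G$ and both kinds of conjecture, $\Gap(G)\in\EXP$ and $\Gap_\eps(G)$ is solvable in time $m^{O(\log m)}\poly(M)$.
 \item If $d(G)\le1$, then under point conjectures $\Gap(G)\in\PSPACE$ and $\Gap_\eps(G)\in\NSPACE(\log^2M)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:round} it suffices to decide whether $\sigma$ lies in an $\eps$-self-sustaining subset of $\Omega$.

(i) Start from $\Omega$ and repeatedly delete a profile that some player cannot justify. For beliefs, each such check is a linear program. The running time is polynomial in $|\Omega|$ and $M$, and \eqref{eq:size} applies.

(ii) Partition $N$ into \emph{layers}, each an incomparable pair or a single player comparable with everyone. A player outside a pair is comparable with both of its members and cannot lie between them. So her neighborhood contains both of theirs or is contained in both. The two members of another pair lie on the same side, as otherwise they would be comparable. Hence the layers can be listed in decreasing order of neighborhoods.

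Let $J$ be a layer and $I$ the union of the earlier ones. If $J=\{j\}$, Lemma~\ref{lem:layers} says that $\omega\in Z_{I\cup J}$ exactly when $\omega$ lies in $Z_I$ and has a $j$-witness there. If $J=\{j,j'\}$, the condition is that $\omega$ begins two infinite sequences in $Z_I$, in which each term is a witness for the previous one, alternately for the two players. One sequence starts with $j$ and the other with $j'$. These sequences form a $J$-closed set, because a witness witnesses itself. A sequence of $2|\Omega|+1$ steps suffices, since it repeats a pair of a profile and a player.

A nondeterministic machine guesses these profiles one at a time and verifies their membership in $Z_I$ recursively. The recursion has depth at most $n$ and stores $O(\log|\Omega|)$ bits per level. Regrets can be compared with $\eps$ in polynomial space, and in space $O(\log^2M)$ for fixed $\eps$, since iterated integer addition and multiplication are in logarithmic space \cite{hab}. Now use \eqref{eq:size} and Savitch's theorem.
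\end{proof}

\section{Nested Networks}\label{sec:nested}

\begin{theorem}[Nested neighborhoods]\label{thm:nested}
Let $d(G)=0$. Under point conjectures:
\begin{enumerate}[label=(\roman*)]
 \item every predicted profile lies in a self-sustaining set of at most $2^n$ profiles;
 \item if every player misses at most one other, then $\Exact(G)$ and $\Gap(G)$ are in $\Poly$;
 \item otherwise $\Gap(G)$ is $\NP$-complete and $\Exact(G)$ is $\ER$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We argue for any $\eps$ and $\Omega$. Order the players so that $\cN_1\supseteq\dots\supseteq\cN_n$, and write $[t]=\{1,\dots,t\}$. We show that each $\sigma\in Z_{[t]}$ lies in a $[t]$-closed subset of $\Omega$ of size at most $2^t$. For $t=0$ take $\{\sigma\}$. For $t\ge1$, choose a $t$-witness $\sigma'\in Z_{[t]}$ for $\sigma$. Take the union of the $[t-1]$-closed sets for $\sigma$ and $\sigma'$, and discard the profiles that differ from $\sigma$ on $\cN_t$. What remains is still $[t-1]$-closed, and $\sigma'$ is a $t$-witness for all of it.

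(ii) By nesting, there is a player $p$ such that every $\cN_i$ is $N$ or $N\setminus\{p\}$. Let $I$ be the set of players of the first kind, and take $\Omega=\Sigma$ and $\eps=0$. Then $Z_I$ is the set of profiles at which all of $I$ best-respond. By Lemma~\ref{lem:layers}, $\sigma$ is predicted exactly when $\sigma\in Z_I$ and, for each $j\notin I$, there is a profile $(\tau,\sigma_{-p})$ at which all of $I\cup\{j\}$ best-respond. These conditions are linear in $\tau$.

(iii) By (i), we may guess a witness set over the reals for $\Exact(G)$, and inside the set $\Omega$ of Lemma~\ref{lem:round} for $\Gap(G)$. This proves membership.

For hardness, let $i$ miss $x$ and $y$. Give everyone except $i$ constant payoffs, and everyone except $i,x,y$ a single action. Then $\sigma\in\Rat^\eps$ exactly when $\sigma_i$ has regret at most $\eps$ against some pair of strategies of $x$ and $y$.

As in \cite{borgs}, we reduce from 3-coloring a graph with $r$ vertices. Players $x$ and $y$ each name a vertex and a color. Their actions \emph{clash} if they give one vertex two colors, or adjacent vertices one color. Player $i$ has an action \emph{accept} that pays $1-\ind[\text{clash}]$ and an action that always pays $1$. For each $p\in\{x,y\}$ and each vertex $v$, she also has an action that pays $1+1/r-\ind[p\text{ names }v]$. A proper coloring with uniformly random vertices makes \emph{accept} optimal.

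Conversely, let \emph{accept} have regret at most $\eps=1/(40r^2)$. Then each of $x,y$ names each vertex with probability at least $1/(2r)$, and names it with her likeliest color for it with probability at least $1/(6r)$. A clash has probability at most $\eps<1/(36r^2)$. So the two players' likeliest colors agree and form a proper coloring.

For $\Exact(G)$, it is $\ER$-hard to decide whether rational quadratic equations have a common solution in the standard simplex \cite{hansen}. On the simplex we may write them as $z^{\top}Q_\ell z=0$. Consider the expressions $\sigma_x^{\top}Q_\ell\sigma_y$ and $\sigma_x(a)-\sigma_y(a)$. For each, give $i$ two actions that pay the expression and its negative, scaled into $[-1,1]$. An additional action that pays $0$ is a best response to some $(\sigma_x,\sigma_y)$ exactly when the equations have a solution.
\end{proof}

In particular, for point conjectures the $\ER$ bound of \cite[Theorem~5.1]{ff} is tight on every transitive tournament with $n\ge3$.

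\section{Incomparable Neighborhoods}\label{sec:hard}

\begin{theorem}[Hardness beyond nested networks]\label{thm:main}
Fix $G$ and a rational $\eps\in(0,2^{-15}]$. Under point conjectures:
\begin{enumerate}[label=(\roman*)]
 \item if $d(G)=1$, then $\Gap(G)$ is $\PSPACE$-complete and $\Gap_\eps(G)$ is complete for $\NSPACE(\log^2M)$;
 \item if $d(G)\ge2$, then $\Gap(G)$ is $\EXP$-complete and $\Gap_\eps(G)$ is complete for $\DTIME(2^{O(\log^2M)})$;
 \item if $d(G)\ge2$, there is $c>0$ such that no deterministic algorithm solves $\Gap_\eps(G)$ in time $m^{c\log m}\poly(M)$, or $\Exact(G)$ in time $2^{cm}\poly(M)$;
 \item if $d(G)\ge1$, there are games with arbitrarily large $m$ and a predicted profile that lies only in self-sustaining sets of size at least $2^{\Omega(m)}$.
\end{enumerate}
All lower bounds hold for pure query profiles. Those for $\Gap(G)$ hold with an input tolerance of order $m^{-2}$.
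\end{theorem}

We first encode the configurations of a machine as distributions. We then build a game in which successive conjectures must follow the computation.

\subsection{Codes for alternating machines}

A \emph{system} is a finite set of configurations, one of them initial. Each configuration $c$ is existential or universal and has two successors $c^0,c^1$, which may be undefined. The \emph{live set} $W$ is the largest set in which every existential member has a successor and every universal member has both. An alternating machine that halts on all branches gives a system for each input: accepting configurations are their own successors, and rejecting ones have none. The machine accepts exactly when the initial configuration is live.

A \emph{move} is a pair $\kappa=(\nu,e)\in\{0,1,2\}\times\{0,1\}$. If $\nu=2$, put $\kappa(c)=c$. Otherwise put $\kappa(c)=c^e$ for existential $c$ and $\kappa(c)=c^\nu$ for universal $c$. Two facts follow from the definition.
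\begin{enumerate}[label=(L\arabic*),leftmargin=*]
 \item Each $c\in W$ has a bit $e(c)$ such that the move $(\nu,e(c))$ takes $c$ into $W$ for all $\nu$.
 \item Suppose that for each $c\in W'$ and $\beta\in\{0,1\}$, some move $(\beta,e)$ takes $c$ into $W'$. Then $W'\subseteq W$. If all configurations are existential, $\beta=0$ suffices.
\end{enumerate}

\begin{definition}[Codes]
Let $0<\theta\le1$. A \emph{$\theta$-code} for a system consists of a finite set $D$ of \emph{symbols}, a non-empty family $\cT$ of subsets of $D$ called \emph{tests}, a non-empty set $D_c\subseteq D$ for each configuration $c$, and a relation $K_\kappa\subseteq D\times D$ for each move $\kappa$. Put $D_{\kappa(c)}=\emptyset$ when $\kappa(c)$ is undefined. For all $c$ and $\kappa$ we require:
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
 \item $|D_c\cap T|\ge\theta|D_c|$ for every test $T$;
 \item $D_c\times D_{\kappa(c)}\subseteq K_\kappa$;
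 \item for each $\alpha'\in D\setminus D_{\kappa(c)}$ there is a test $T$ with $(\alpha,\alpha')\notin K_\kappa$ for all $\alpha\in D_c\cap T$.
\end{enumerate}
Its \emph{size} is $|D|+|\cT|$.
\end{definition}

\begin{lemma}[Two codes]\label{lem:codes}
Fix an alternating machine and consider inputs of length $s$.
\begin{enumerate}[label=(\roman*)]
 \item If the machine has one tape, of $O(s)$ cells, its system has an $\Omega(1/s)$-code of size $O(s)$.
 \item If it has a read-only input and a binary work tape of $O(\log^2s)$ cells, its system has a $\frac12$-code of size $\poly(s)$.
\end{enumerate}
In both cases $D$, $\cT$, the relations, and the set $D_c$ of the initial configuration are computable in logarithmic space.
\end{lemma}

\begin{proof}
(i) Write a configuration as a word over a fixed alphabet, with the state attached to the scanned letter. A symbol is a cell $\ell$ together with letters for the cells $\ell-1,\ell,\ell+1$, using a fixed dummy letter outside the tape. Let $D_c$ be the set of symbols that agree with $c$, and let the test $T_\ell$ consist of the symbols centered at $\ell$. Then (C1) holds with $\theta$ the reciprocal of the tape length.

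A symbol $\alpha$ centered at $\ell$ and a move $\kappa$ determine the next letter of cell $\ell$. (Choose it arbitrarily for impossible windows and undefined moves.) Exclude $(\alpha,\alpha')$ from $K_\kappa$ in two cases: the center of $\alpha$ is scanned and $\kappa$ is undefined there, or $\alpha'$ covers cell $\ell$ and shows a different next letter. Then (C2) is clear. For (C3), use the test of the scanned cell if $\kappa(c)$ is undefined. Otherwise use the test of a cell at which $\alpha'$ is wrong.

(ii) Choose $k=O(\log s)$ so that the work tape, initially zero, fits in the upper triangle of a symmetric matrix $X\in\F_2^{k\times k}$. A configuration is a pair $(q,X)$, where $q$ records the state and the head positions and ranges over a set $Q$ of size $\poly(s)$. Let $r_q$ be the unit vector indexing the row of the scanned cell. Put
\[
 D=Q\times(\F_2^k)^3,\qquad D_{(q,X)}=\{(q,\,Xr_q,\,g,\,Xg):g\in\F_2^k\}.
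\]
For each non-zero $v\in\F_2^k$ there is a test $T_v=\{(q,z,g,w):\langle g,v\rangle=1\}$. This gives (C1) with $\theta=\frac12$.

Let $\alpha=(q,z,g,w)$ and $\alpha'=(q',z',g',w')$. Reading the scanned bit from $z$, we can tell from $q$, $z$ and $\kappa$ whether the move is defined. If it is, we also obtain the next element of $Q$ and the symmetric matrix $U$ that the move adds to the tape. Put $(\alpha,\alpha')\in K_\kappa$ if the move is defined, $q'$ is that next element, and
\[
 \langle g,w'\rangle=\langle g',w+Ug\rangle,\qquad\langle g,z'\rangle=\langle r_{q'},w+Ug\rangle.
\]
Suppose that $\alpha\in D_{(q,X)}$ and the move is defined, and let $X'=X+U$. Then $w+Ug=X'g$. Because $X'$ is symmetric, the two equations become
\[
 \langle g,\,w'-X'g'\rangle=0,\qquad\langle g,\,z'-X'r_{q'}\rangle=0.
\]
This proves (C2). In (C3), any test works if the move is undefined or $q'$ is wrong. Otherwise one of $w'-X'g'$ and $z'-X'r_{q'}$ is a non-zero vector $v$, and $T_v$ works.
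\end{proof}

To obtain pure queries, we modify each coded system as follows. Add a new existential initial configuration $c_\star$ whose two successors are the old initial one. Add a symbol $\star$ to $D$ and to every test, and put $D_{c_\star}=\{\star\}$. Add to $K_\kappa$ the pairs in $\{\star\}\times D_{\kappa(c_\star)}$ and no others. Conditions (C1)--(C3) still hold, and if $c_\star$ is live we take $e(c_\star)=0$. All codes below have this form.

\subsection{Errors do not accumulate}

Consider a random symbol $\alpha$, which may also be \emph{blank}. Call it \emph{concentrated on $c$} if $\Pr[\alpha\in D_c]\ge1-3\theta/8$, and \emph{spread} if $\Pr[\alpha\in T]\ge7\theta/8$ for every test $T$. If both hold, it \emph{represents} $c$, and then
\begin{equation}\label{eq:represent}
 \Pr[\alpha\in D_c\cap T]\ge\theta/2\qquad\text{for every test }T.
\end{equation}
Put $\gamma=\theta^2/8$.

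\begin{lemma}[Propagation]\label{lem:prop}
Let $(\alpha,\kappa)$ and $(\alpha',\kappa')$ be independent random pairs of a symbol and a move, each possibly blank, and let $\alpha$ represent $c$. Suppose that with probability at least $1-\gamma$ neither pair is blank, $\kappa=\kappa'$, and $(\alpha,\alpha')\in K_\kappa$. Then there is a move $\kappa^*$ with $\Pr[\kappa=\kappa^*]\ge1-\gamma$. Moreover, $\kappa^*(c)$ is defined and $\alpha'$ is concentrated on it.
\end{lemma}

\begin{proof}
By independence, $1-\gamma\le\sum_\lambda\Pr[\kappa=\lambda]\Pr[\kappa'=\lambda]\le\max_\lambda\Pr[\kappa=\lambda]$, where $\lambda$ ranges over moves. This gives $\kappa^*$.

Condition on a value of the second pair that is blank or has $\alpha'\notin D_{\kappa^*(c)}$. By (C3) there is a test $T$ such that the event in the hypothesis fails whenever $\alpha\in D_c\cap T$ and $\kappa=\kappa^*$. By \eqref{eq:represent}, this has probability at least $\theta/2-\gamma\ge3\theta/8$. Hence such values have total probability at most $\gamma/(3\theta/8)=\theta/3\le3\theta/8$. In particular $D_{\kappa^*(c)}\neq\emptyset$, so $\kappa^*(c)$ is defined.
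\end{proof}

\subsection{The game}

\begin{proposition}[Simulation]\label{prop:sim}
Let $h\in\{1,2\}$ and $d(G)\ge h$. Take a system with a $\theta$-code, with only existential configurations if $h=1$. There is a game $\Gamma$ with $m\le8|D|+2|\cT|+1$ and a pure profile $\sigma^\star$ such that, for $\eps=\theta^2/64$,
\[
 c_\star\in W\ \Longrightarrow\ \sigma^\star\in\Rat(\Gamma,G),\qquad
 \sigma^\star\in\Rat^\eps(\Gamma,G)\ \Longrightarrow\ c_\star\in W.
\]
\end{proposition}

\begin{proof}
Let $H=\{0,\dots,h-1\}$. Choose a player $j$ and distinct players $i_\beta$, $\beta\in H$, whose neighborhoods are incomparable with $\cN_j$. Call these $h+1$ players \emph{active}. Choose
\[
 x_\beta\in\cN_{i_\beta}\setminus\cN_j,\qquad y_\beta\in\cN_j\setminus\cN_{i_\beta}.
\]
No $x_\beta$ equals any $y_{\beta'}$. Other coincidences are allowed, including coincidences with active players. The \emph{target} of $i_\beta$ is $y_\beta$, and the targets of $j$ are the players $x_\beta$. Thus each active player misses her targets. A witness for $i_\beta$ will read a configuration from $x_\beta$ and write its successor on $y_\beta$. A witness for $j$ will copy it back.

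\emph{Actions and payoffs.} Every player has the \emph{reports} $(\alpha,e,f,b)\in D\times\{0,1\}^2\times H$. Their entries are called the symbol, the choice, the echo and the selector. An action $a'$ \emph{$\nu$-follows} $a$ if both are reports, the echo of $a'$ equals the choice $e$ of $a$, and their symbols satisfy $(\alpha,\alpha')\in K_{(\nu,e)}$. When all players in the set $Y=\{y_\beta:\beta\in H\}$ report, let $\bar b$ be the sum of their selectors modulo $h$. Define the events
\begin{align*}
 E_{i_\beta}&:\ \text{all players report, $\bar b=\beta$, and $a_{y_\beta}$ $\beta$-follows $a_{x_\beta}$};\\
 E_j&:\ \text{all players report, and $a_{x_\beta}$ $2$-follows $a_{y_{\bar b}}$ for every $\beta\in H$}.
\end{align*}
An active player $p$ who reports receives $\ind[E_p]$. She also has actions called \emph{challenges}. One of them always pays $1$. For each of her targets $t$ and each test $T$, another pays
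\[
 1+\theta-\ind[t\text{ reports a symbol in }T].
\]
Inactive players have only reports and receive $0$. In $\sigma^\star$ everyone reports $(\star,0,0,0)$.

\emph{A live system gives a prediction.} A strategy is \emph{honest for $c\in W$} if it always reports, with a symbol uniform on $D_c$, the choice $e(c)$, and a constant echo and selector. Let $\cS$ be the set of profiles in which each player is honest for some live configuration. It contains $\sigma^\star$ if $c_\star\in W$.

Fix $\sigma\in\cS$. To build a witness for $i_\beta$, let $\sigma_{x_\beta}$ be honest for $c$, and let $c'$ be the result of the move $(\beta,e(c))$ at $c$. By (L1), $c'$ is live. Replace $\sigma_{y_\beta}$ by the strategy that is honest for $c'$, has echo $e(c)$, and has the selector that makes $\bar b=\beta$. To build a witness for $j$, note that $\bar b$ is constant under $\sigma$, and let $\sigma_{y_{\bar b}}$ be honest for $c$. Replace every $\sigma_{x_\beta}$ by a strategy that is honest for $c$ and has echo $e(c)$.

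In each case the new profile lies in $\cS$, and only targets of the active player $p$ have changed. By (C2), $E_p$ has probability one, so she earns $1$. No report earns more, and by (C1) no challenge does. For inactive players, $\sigma$ is its own witness. Hence $\cS$ is self-sustaining.

\emph{An approximate prediction gives a live system.} Let $\cS\ni\sigma^\star$ be $\eps$-self-sustaining. We regard challenges as blank and apply the words concentrated, spread and represents to strategies. Call a profile \emph{calm} if each player challenges with probability at most $2\eps$.

Let $\sigma$ be calm and let $\sigma'$ be a witness for it for an active player $p$. Let $u^*\ge1$ be her best payoff against $\sigma'_{-p}$. She reports with probability at least $\frac12$, and each of her actions contributes non-negatively to her regret. Therefore
\begin{equation}\label{eq:regret}
 (u^*-1)+\Pr\nolimits_{\sigma'}[E_p\text{ fails}\mid p\text{ reports}]\le2\eps.
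\end{equation}
This has three consequences.
\begin{enumerate}[label=(\alph*)]
 \item The profile $\sigma'$ is calm. Indeed $\sigma'_p=\sigma_p$, and a challenge by anyone else is independent of $p$'s action and makes $E_p$ fail.
 \item Under $\sigma'$, the event $E_p$ fails with probability at most $4\eps$.
 \item Each target of $p$ is spread under $\sigma'$. Indeed $u^*\le1+2\eps$, so each test has probability at least $\theta-2\eps\ge7\theta/8$.
\end{enumerate}

Let $W'$ be the set of $c$ for which there is a calm $\sigma\in\cS$ in which every $\sigma_{x_\beta}$ represents $c$. The profile $\sigma^\star$ shows that $c_\star\in W'$. Take $c\in W'$ with its profile $\sigma$, and take $\beta\in H$.

Let $\sigma'\in\cS$ be an $i_\beta$-witness for $\sigma$. It retains $\sigma_{x_\beta}$. Apply Lemma~\ref{lem:prop} to the actions of $x_\beta$ and $y_\beta$, with $\kappa=(\beta,\text{choice of }x_\beta)$ and $\kappa'=(\beta,\text{echo of }y_\beta)$. Its hypothesis holds by (b). Together with (c), it shows that some move $(\beta,e)$ takes $c$ to a configuration $c'$ that $\sigma'_{y_\beta}$ represents.

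Now let $\sigma''\in\cS$ be a $j$-witness for the calm profile $\sigma'$. It agrees with $\sigma'$ on $Y$. So under $\sigma''$, with probability at least $1-4\eps$, all of $Y$ report and $\bar b=\beta$. By (b), this event and $E_j$ hold together with probability at least $1-8\eps=1-\gamma$. When they do, every $a_{x_{\beta'}}$ $2$-follows $a_{y_\beta}$. Lemma~\ref{lem:prop} with $\nu=2$, together with (c), shows that every $\sigma''_{x_{\beta'}}$ represents $c'$. Since $\sigma''$ is calm, $c'\in W'$. By (L2), $W'\subseteq W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are in Proposition~\ref{prop:upper}. For the lower bounds, we use the theorem that alternating space $O(f)$ equals $\DTIME(2^{O(f)})$ for $f(s)\ge\log s$ \cite{cks}. For $f(s)=s$ and $f(s)=\log^2s$, a clock makes all branches halt. As $n$ is fixed, the payoff tables in Proposition~\ref{prop:sim} have polynomial size and are computable in logarithmic space.

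(i), (ii) By padding, some $\PSPACE$-complete language is decided in deterministic linear space, and some $\EXP$-complete language in alternating linear space. Lemma~\ref{lem:codes}(i) and Proposition~\ref{prop:sim}, with $h=1$ and $h=2$ respectively, reduce them to $\Gap(G)$. Here $m=\Theta(s)$ and the tolerance is of order $s^{-2}$. With Lemma~\ref{lem:codes}(ii) instead, the same proposition simulates any nondeterministic, respectively alternating, machine with space $O(\log^2s)$. Here $m=\poly(s)$ and the tolerance is $2^{-8}\ge\eps$.

(iii) By the time hierarchy theorem \cite{hs}, some language in $\DTIME(2^{O(\log^2s)})$ cannot be decided in time $O(2^{\log^2s})$. It reduces to $\Gap_\eps(G)$ with $m\le s^C$ and $M=\poly(s)$, for a constant $C$ and all large $s$. An algorithm with running time $m^{c\log m}\poly(M)$ would decide it in time $2^{cC^2\log^2s}\poly(s)$, which is impossible if $cC^2<1$. The bound for $\Exact(G)$ follows in the same way from a language in $\DTIME(2^{O(s)})\setminus\DTIME(2^s)$, for which $m=O(s)$.

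(iv) Use $h=1$ and Lemma~\ref{lem:codes}(i) for a deterministic linear-space machine that counts to $2^s$ and accepts. Then $\sigma^\star$ is predicted. Let $\cS$ be any self-sustaining set containing it. The proof of Proposition~\ref{prop:sim} shows that each configuration of the run is represented by $\sigma_{x_0}$ for some $\sigma\in\cS$. One strategy cannot represent two tape configurations $c\ne c'$. Indeed, if they differ at cell $\ell$, then $D_{c'}\cap T_\ell$ is disjoint from $D_c$, but by \eqref{eq:represent} it would have probability at least $\theta/2>3\theta/8$. Hence $|\cS|\ge2^s$.
\end{proof}

\section{The Empty Network}\label{sec:empty}

On the empty network, $\Rat(\Gamma,\emptyset)$ is Bernheim's set of point-rationalizable mixed profiles \cite[Theorem~3.2]{ff}. For two players, an \emph{$\eps$-chain} is a sequence of strategies, belonging to the players alternately, in which each has regret at most $\eps$ against the next. Then $\sigma\in\Rat^\eps(\Gamma,\emptyset)$ exactly when each $\sigma_i$ begins an infinite $\eps$-chain. In one direction, follow witnesses. In the other, the strategies that occur in the two chains form an $\eps$-self-sustaining product set.

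\begin{theorem}[Point-rationalizability]\label{thm:empty}
Let $G$ be the empty network on $n$ players, with point conjectures.
\begin{enumerate}[label=(\roman*)]
 \item For $n=2$, $\Exact(G)$ is $\PSPACE$-complete. This and Theorem~\ref{thm:main}(i) remain true for pure profiles in symmetric zero-sum games.
 \item For fixed $n\ge3$, $\Exact(G)$ is $\EXP$-complete. It is solvable in deterministic time $2^{O(m)}\poly(M)$ but not in time $2^{cm}\poly(M)$, for some $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Draw an arc from a non-empty set $B$ of one player's actions to a non-empty set $B'$ of the other's if all of $B$ are best responses to a single strategy in $\Delta(B')$. A linear program decides each arc. A strategy begins an infinite $0$-chain exactly when its support begins a walk of length $2^{m+1}$. Such a walk can be guessed in polynomial space.

It remains to transfer hardness to symmetric zero-sum games. Given a two-player game $\Gamma$, let $V_0,V_2$ be copies of $A_1$ and $V_1,V_3$ copies of $A_2$, with indices modulo $4$. Add an action $o$. For $a\in V_r$ and $b\in V_{r+1}$, write $u(a,b)$ for the payoff in $\Gamma$ to the owner of $a$. Define a skew-symmetric matrix $Z$ by
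\[
 Z(a,b)=-Z(b,a)=\tfrac12\bigl(9+u(a,b)\bigr)\in[4,5],\qquad Z(o,a)=-Z(a,o)=3,
\]
with all other entries zero. Map a pure query $(a_1,a_2)$ to its copies in $V_0$ and $V_1$. We treat chains that start in $V_0$, the other case being identical.

Against a strategy on $V_{r+1}$, actions in $V_r$ earn at least $4$ and all others at most $3$. So a $0$-chain of $\Gamma$ becomes a $0$-chain of $Z$ when its $t$-th term is placed in $V_t$.

Conversely, let $x^0,x^1,\dots$ be an infinite $\delta$-chain of $Z$ with $\delta\le\frac18$ and $x^0(V_0)=1$. Let $\bar x^t$ be $x^t$ conditioned on $V_t$. We show by induction that $x^t(V_t)\ge\frac{11}{20}$. Given this for $t$, the strategy $\bar x^t$ has regret at most $2\delta$ against $y=x^{t+1}$. It earns at most $5y(V_{t+1})-3y(o)$, while $o$ earns $3-3y(o)$. Hence $y(V_{t+1})\ge(3-2\delta)/5\ge\frac{11}{20}$.

It follows that actions outside $V_t\cup\{o\}$ earn at most $\frac94-3y(o)$ against $y$, and so have regret at least $\frac34$. Thus each $x^t$ gives them total probability at most $4\delta/3$. For $a\in V_t$,
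\[
 2\delta\ \ge\ Z(a,y)-Z(\bar x^t,y)\ \ge\ \tfrac12\,y(V_{t+1})\bigl(u(a,\bar x^{t+1})-u(\bar x^t,\bar x^{t+1})\bigr)-y(V_{t-1}).
\]
Since $y(V_{t-1})\le4\delta/3$, the strategies $\bar x^t$ form a $14\delta$-chain of $\Gamma$. So passing from $\Gamma$ to $Z/5$ preserves yes-instances, and turns no-instances for tolerance $\eta\le1$ into no-instances for $\eta/70$. As $2^{-8}/70>2^{-15}$, both reductions in Theorem~\ref{thm:main}(i) carry over.

(ii) The lower bounds are in Theorem~\ref{thm:main}. By \cite[Theorem~3.2]{ff} and its proof, elimination acts on supports. It requires only the feasibility of $2^{O(m)}$ systems, one for each player and tuple of supports. Each has $O(m)$ variables and $O(m)$ constraints of degree at most $n$. Adding squared slack variables and summing squares gives a single equation of degree at most $2n$ in $O(m)$ variables. Real solvability of one equation of degree $d\ge2$ in $k$ variables is decidable in time $d^{O(k)}$ times a polynomial in the coefficient length \cite{renegar}. This gives the upper bound.
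\end{proof}

For two players, adding one link therefore moves search and verification in opposite directions. By \cite{ff}, search goes from polynomial to $\mathsf{PPAD}$-complete, while verification drops from $\PSPACE$-complete to a linear program.

We next turn to the elimination stages of \cite{ff}. Here $\Rat_0=\Sigma$, and $\Rat_{t+1}$ consists of the profiles that have exact witnesses in $\Rat_t$ for all players. The construction runs a shift register in the support of a strategy. It protects the contents by recording the number of ones, as in a Berger code \cite{berger}.

\begin{theorem}[Length of elimination]\label{thm:rounds}
For every $k\ge2$ there is a symmetric two-player game with $m=k+O(\log k)$ actions in which, on the empty network, $\Rat_{2^k-3}\ne\Rat(\Gamma,\emptyset)$.
\end{theorem}

\begin{proof}
A primitive polynomial of degree $k$ over $\F_2$ gives a set $J_2\subseteq[k]$ such that
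\[
 F(v_1,\dots,v_k)=\Bigl(\sum\nolimits_{i\in J_2}v_i\bmod2,\ v_1,\dots,v_{k-1}\Bigr)
\]
permutes the non-zero vectors of $\{0,1\}^k$ in a single cycle \cite{golomb}. Put $J_1=[k]$. For $\ell\in\{1,2\}$ and $0\le b\le\lfloor\log_2k\rfloor$, the \emph{digit} $t=(\ell,b)$ of $v$ is the $b$-th binary digit of $\sum_{i\in J_\ell}v_i$.

The actions are $o$, the cells $1,\dots,k+1$, three actions $t^+,t^-,t^\circ$ for each digit, and some \emph{guards}. We specify payoffs as linear forms in the opponent's strategy $y$, to be scaled into $[-1,1]$. The actions $o$, $k+1$ and $t^\circ$ earn $0$. Cell $i\le k$ earns $y_{i+1}-y_o$. The action $t^+$ earns $y_{t^\circ}-y_o$, and $t^-$ earns $-y_{t^\circ}$. There is one guard for each inequality below, earning the left side minus the right side. An equation counts as two inequalities.
\begin{align}
 y_{t^+}+y_{t^-}&=y_o, & \sum_{i\in J_\ell}y_i&=\sum_b2^by_{(\ell,b)^+},\label{eq:g1}\\
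 y_1&=y_{(2,0)^\circ}, & \sum_{i=2}^{k+1}y_i&=\sum_b2^by_{(1,b)^\circ},\label{eq:g2}\\
 \sum_{a\text{ a guard}}y_a&\le0, & \sum_{i=1}^ky_i&\le(k-1)y_o.\label{eq:g3}
\end{align}
There are $k+O(\log k)$ actions in all.

Call $y$ \emph{admissible} if $o$ is a best response to it, that is, if all the forms are non-positive. Then $y_o>0$, since otherwise the constraints force every coordinate to vanish. The payoffs of $t^+$ and $t^-$ against $y$ sum to $-y_o$, so they are not both best responses. Say that $y$ \emph{displays} $v\in\{0,1\}^k$ if it is admissible and $y_i=v_iy_o$ for $i\le k$. By \eqref{eq:g3}, no strategy displays the all-ones vector $\ind$.

Suppose $x$ displays $v$ and is a best response to $y$. We claim that $y$ displays $F(v)$. As $x_o>0$, the strategy $y$ is admissible and every action used by $x$ earns $0$. So $x$ uses only one of each pair $t^+,t^-$. By \eqref{eq:g1} for $x$, the numbers $x_{t^+}/x_o$ are the digits of $v$. The payoffs of $t^\pm$ then show that the numbers $y_{t^\circ}/y_o$ are these same digits. Also $y_{i+1}=y_o$ whenever $v_i=1$. Now \eqref{eq:g2} forces $y_{i+1}=0$ whenever $v_i=0$, and gives $y_1$ the required value. This proves the claim. Consequently, no strategy that displays a non-zero vector begins an infinite $0$-chain.

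For $v$ with $F(v)\ne\ind$, define a strategy $y(v)$ by normalizing the following weights. The action $o$ has weight $1$, cells $1,\dots,k$ carry $F(v)$, and cell $k+1$ carries $v_k$. The actions $t^\circ$ carry the digits of $v$, the actions $t^+$ the digits of $F(v)$, and the actions $t^-$ their complements. Guards have weight $0$. Then $y(v)$ displays $F(v)$. If also $F^2(v)\ne\ind$, every action used by $y(v)$ earns $0$ against $y(F(v))$.

Hence $y(\ind),y(F(\ind)),\dots,y(F^{2^k-3}(\ind))$ is a $0$-chain with $2^k-3$ steps. By induction on $t$, a profile whose strategies both begin $0$-chains with $t$ steps lies in $\Rat_t$. So $(y(\ind),y(\ind))$ lies in $\Rat_{2^k-3}$, but it is not predicted.
\end{proof}

\section{Cyclic Monitoring under Beliefs}\label{sec:belief}

Under belief conjectures the empty network is easy, since its predictions are given by iterated dominance \cite[Theorem~3.4]{ff}. Observation can restore the lower bound. Let $C_3$ be the network in which player $i$ observes $i+1$ and misses $i+2$, with indices modulo $3$.

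\begin{theorem}[Beliefs on the three-cycle]\label{thm:belief}
Under belief conjectures, $\Gap(C_3)$ is $\EXP$-complete. For each fixed rational $\eps\in(0,2^{-15}]$, $\Gap_\eps(C_3)$ is complete for $\DTIME(2^{O(\log^2M)})$. It is solvable in deterministic time $m^{O(\log m)}\poly(M)$ but not in time $m^{c\log m}\poly(M)$, for some $c>0$.
\end{theorem}

\begin{proof}
We prove the two implications of Proposition~\ref{prop:sim} for any system with a $\theta$-code, using $O(|D|+|\cT|)$ actions and tolerance $\eta=\gamma/32$. For $\theta=\frac12$ this tolerance is $2^{-10}$. The theorem then follows exactly as Theorem~\ref{thm:main}(ii) and (iii) did.

A report now consists of a symbol $\alpha$, a move $\kappa\in\{0,1\}^2$, and an echo in $\{0,1\}^2$. Let $E_i$ be the event that all players report, the echo of $i+2$ equals the move $\kappa$ of $i+1$, and $(\alpha_{i+1},\alpha_{i+2})\in K_\kappa$. A report pays player $i$ the amount $\ind[E_i]$. She has challenges that pay
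\[
 1,\qquad1+\theta-\ind[i+1\text{ reports a symbol in }T],\qquad\tfrac32-\ind[i+2\text{ reports a move }(\beta,\cdot)],
\]
for each test $T$ and each $\beta\in\{0,1\}$. In $\sigma^\star$ everyone reports $\star$, with move and echo $(0,0)$.

Suppose $c_\star\in W$. Call a strategy honest for $c\in W$ if it reports a uniform symbol of $D_c$, a constant move of the form $(\beta,e(c))$, and a constant echo. The profiles of honest strategies are self-sustaining. Indeed, let $i+1$ be honest for $c$ with move $\kappa$. Player $i$ believes that $i+2$ is honest for $\kappa(c)$ with echo $\kappa$, and gives probability $\frac12$ to each value of $\beta$. Her reports then earn $1$, and no challenge earns more.

Conversely, let $\cS\ni\sigma^\star$ be $\eta$-self-sustaining under beliefs. Call $(\sigma,i,c)$ \emph{good} if $\sigma\in\cS$, every player challenges with probability at most $\gamma/2$, and $\sigma_{i+1}$ is concentrated on $c$. Take a good triple and a belief $\mu$ that justifies $i$ at $\sigma$. For an atom $\sigma'$ of $\mu$, put $\varphi(\sigma')=\Pr_{\sigma'}[E_i\text{ fails}\mid i\text{ reports}]$. As in \eqref{eq:regret}, no challenge earns more than $1+2\eta$ against $\mu$, and $\mathbb{E}_\mu\varphi\le2\eta=\gamma/16$.

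The test challenges show that $\sigma_{i+1}$ is spread, so it represents $c$. By Markov's inequality, atoms with $\varphi>\gamma/2$ have total weight at most $\frac18$. For each $\beta$, the probability that $i+2$ reports a move $(\beta,\cdot)$ has mean at least $\frac12-2\eta>\frac18+\frac14$. Hence it is at least $\frac14$ in some atom $\sigma^\beta$ with $\varphi(\sigma^\beta)\le\gamma/2$.

Under $\sigma^\beta$, each player challenges with probability at most $\gamma/2$, and $E_i$ fails with probability at most $\gamma$. By Lemma~\ref{lem:prop}, $\sigma_{i+1}$ uses one move $\kappa^*$ with probability at least $1-\gamma$. Call it the \emph{main move} of the triple. The lemma also shows that $(\sigma^\beta,i+1,\kappa^*(c))$ is good. This new triple has a main move of its own, used with probability at least $1-\gamma>\frac34$, which must therefore have the form $(\beta,\cdot)$.

Let $W'$ be the set of configurations that, for each $\beta\in\{0,1\}$, occur in a good triple with main move $(\beta,\cdot)$. We have shown that the main move of every good triple leads into $W'$. By (L2), $W'\subseteq W$. The triple $(\sigma^\star,1,c_\star)$ is good, so the existential configuration $c_\star$ has a live successor and is live.
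\end{proof}

\section{Conclusion}

Under point conjectures, the cost of approximate verification is governed by the inclusion order of closed neighborhoods. Nested neighborhoods keep justifications short. One incomparable pair lets a chain of conjectures carry out a space-bounded computation, and a player incomparable with two others makes that computation alternating. At constant precision a mixed strategy can still carry $\Theta(\log^2m)$ bits through arbitrarily many steps, so the sampling bound is attained.

Several questions are not settled here. First, our lower bounds do not match the dependence on $\eps$ of the sampling bound $m^{O(\eps^{-2}\log m)}$, and we have not optimized the constant $2^{-15}$. Second, on nested networks in which someone misses two players, we give only upper bounds for constant $\eps$. Third, our yes-instances use exact ties between many actions, and we do not know whether two-player point-rationalizability remains $\PSPACE$-complete in nondegenerate games.

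\end{document}
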